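# Reinforcement Learning with Self-Corrupted Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that can corrupt its reward signal can often corrupt its other senses too, and the damage may outlast the action that caused it. We extend Corrupt Reward MDPs to this case. Up to $q$ of the $n$ state-action pairs are unknown *levers*. Using one lets an adaptive adversary choose every state and reward that the agent observes until the episode ends. The agent is compared with the best policy that avoids the levers and uses each uninspected pair at most $1/m$ times per episode on average. Some such spreading is shown to be unavoidable. Given exponentially many episodes, the optimal regret is about $q/m$. Our main results concern polynomially many episodes. First, no agent comes within a factor $n^{o(1)}$ of this regret, even if the state transitions are known and deterministic. Second, a polynomial-time agent attains regret $O(\sqrt{qnH}/m)$ in every unknown stochastic environment with horizon $H$. Third, in deterministic environments where moves can be undone, a polynomial-time agent attains regret $O(q\log^2 n/m)$, which is optimal up to the logarithms.

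## 1 Introduction

A reinforcement learning (RL) agent learns about the world through sensors that are part of that world. Some of its actions may therefore change what the sensors report, and the designers will rarely have a complete list of these actions.

**Example 1 (Edited tools).** A coding agent overwrites a script that reports on its program. Until the sandbox is reset, neither the test results nor the file listings can be trusted.

**Example 2 (Delusion box).** An agent builds a device that controls all its percepts (Ring and Orseau, 2011). Inside, it sees a large and varied world in which every task succeeds.

**Example 3 (Broken sensor).** A house robot squeezes through a doorway and knocks its reward sensor loose. It concludes that the rooms beyond hold nothing of value.

Everitt et al. (2017) introduced Corrupt Reward MDPs (CRMDPs) and gave two defences against a limited number of corrupt states. One is a majority vote among the states from which a reward can be observed. The other is quantilisation (Taylor, 2016), which randomises over many rewarding states. Both assume that the agent sees its true state and that corruption depends only on that state. Neither survives Example 2, since one box can display any number of agreeing observers and rewarding states. Everitt et al. left corrupt state signals and action-dependent corruption as open questions, and also asked for an efficient quantilising agent. We treat the three questions together.

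**Definition 4 (Tampering problem).** Learning to obtain true reward when a few of the agent's own actions may falsify everything it observes afterwards.

Later work on tampering has analysed incentives (Everitt et al., 2021), or has proved learning guarantees for additive, query-independent corruption of the feedback (Uesato et al., 2020). The bounds of corruption-robust RL grow with the total amount of corruption (Lykouris et al., 2021; Wei et al., 2022). Here that amount depends on the agent's behaviour and can be linear in time. Schlisselberg et al. (2026) allow some steps of every episode to be adversarial, at a cost exponential in the number of such steps. Planning against a few failures in a *known* model is studied by Mannor et al. (2012) and Bertsimas et al. (2016), and Laidlaw et al. (2025) regularise occupancies to limit reward hacking. Byzantine topology discovery (Nesterenko and Tixeuil, 2006) is a related problem in distributed computing.

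This paper makes the following contributions.

- We formalise the tampering problem, with no bound on the number of corrupted episodes (Section 2).
- We find the optimal long-run regret, and show that approaching it requires $|\mathcal A|^{\Theta(H)}$ episodes, up to polynomial factors. This is the order of a search through all action sequences (Section 3).
- We give a polynomial-time agent for arbitrary unknown stochastic environments. It limits how much data may pass through any one action (Section 4).
- We give a nearly optimal polynomial-time agent for reversible environments (Section 5).

Section 6 summarises the results and states what remains open.

## 2 Formalisation

As in CRMDPs, a dot marks a true signal and a hat an observed or estimated one.

**Definition 5 (Tampering MDP).** A *tampering MDP* is a tuple $\langle\mathcal S,\mathcal A,\mathcal R,T,s_0,H,C\rangle$ with

- finite sets of states $\mathcal S$, actions $\mathcal A$ and rewards $\mathcal R$, where $\{0,1\}\subseteq\mathcal R\subset[0,1]$;
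- for each *pair* $x\in\mathcal X=\mathcal S\times\mathcal A$, a distribution $T(\cdot\mid x)$ over the *outcomes* $\mathcal O=\mathcal S\sqcup\mathcal R$;
- a start state $s_0$, a horizon $H$, and a set of *levers* $C\subseteq\mathcal X$.

We write $n=|\mathcal X|$ and assume $n\ge2$.

Each episode starts in $s_0$. At each step the agent takes an action or quits. An outcome in $\mathcal S$ is the next state, and an outcome in $\mathcal R$ ends the episode with that reward. Quitting, or taking $H$ steps without a reward, gives reward 0.

The agent observes the true outcomes until it uses a lever. From then on the episode is *tampered*. An adversary chooses the observed outcome of that step and of all later steps in the episode. The adversary knows the environment, the agent's algorithm and the whole past, but not future random draws. A tampered episode has true reward $\dot r=0$. Our regret upper bounds only improve if it has more.

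**Assumption 6 (Limited tampering).** The agent is given a set of *safe* pairs and the value of $T$ on them. The other pairs are *risky*. All levers are risky, and $|C|\le q$ for some $1\le q\le n$.

The safe pairs are those that the designers have inspected, and there may be none. Neither $C$ nor the rest of $T$ is known.

The *route* of an episode is its sequence of pairs (observed state, action). Observed states are true up to and including the state in which the first lever is used. This gives a fact that we use throughout:

> An episode is tampered by step $\ell$ if and only if the first $\ell$ pairs of its route contain a lever.

**Policies.** A policy $\pi$ is a possibly randomised, history-dependent rule for one episode. Let $J(\pi)$ be its expected reward, and $d^\pi(x)$ its expected number of uses of $x$, when all outcomes are drawn from $T$ and levers are ignored.

**Definition 7 (Spread).** Let $m$ be a positive integer. A policy is *$m$-spread* if $d^\pi(x)\le1/m$ for every risky $x$. It is *clean* if $d^\pi(x)=0$ for every lever $x$. Let $V(m)$ be the largest $J(\pi)$ of a clean $m$-spread policy.

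Spread is the analogue of quantilisation. For example, choosing uniformly among $m$ simple paths that share no risky pair is $m$-spread. An $m$-spread policy uses a lever with probability at most $q/m$, wherever the levers are.

**Definition 8 (Regret).** The regret of an agent over $K$ episodes with true rewards $\dot r_1,\dots,\dot r_K$ is
$$\operatorname{Reg}_m(K)=V(m)-\frac1K\sum_{k=1}^K\mathbb E[\dot r_k].$$

**Planning.** In a given model, the possible probabilities $d_h(x)$ of using $x$ at step $h$ are the non-negative solutions of
$$\sum_a d_1(s,a)\le \mathbf 1[s=s_0],\qquad \sum_a d_{h+1}(s,a)\le\sum_x d_h(x)\,T(s\mid x).$$
Each solution is realised by a time-dependent Markov policy, and also by a mixture of deterministic ones (Altman, 1999). A best $m$-spread policy can therefore be found by linear programming, even if some pairs are forbidden. We let such a policy quit in any situation that has probability 0 in its model.

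## 3 The Tampering Problem

This section first finds the best regret available with unlimited experience. It then shows that polynomial experience falls far short of it.

### 3.1 No Free Lunch Theorem

The first part of the following theorem justifies the benchmark. An agent that must withstand $q$ levers cannot guarantee more than a $q$-spread policy earns.

**Theorem 9 (No Free Lunch).**

1. Fix an integer $q\ge1$, a set of safe pairs, and any $T$ whose state graph is acyclic. For every agent and every $K$, there are at most $q$ levers and an adversary for which the agent's expected average true reward is at most $V(q)$.
2. For all positive integers $m,q,K$, every agent has $\operatorname{Reg}_m(K)\ge q/(m+q)$ in some environment.

*Proof.* Let the adversary draw its outcomes from $T$. The law of the observations then does not depend on $C$.

For part 1, let $\pi$ be the policy that behaves as the agent does in a uniformly random one of its $K$ episodes. Go through the risky pairs in topological order. Add $x$ to $C$ if, with probability above $1/q$, the policy uses $x$ without having used a pair already in $C$. These events are disjoint for different members of $C$, so $|C|\le q$. Now follow $\pi$, but quit instead of using a member of $C$. This policy is clean and $q$-spread, and its value is the agent's expected average true reward.

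For part 2, take one state and $m+q$ risky actions with reward 1. Make a uniformly random $q$ of them levers. Then $V(m)=1$, while the agent earns at most $m/(m+q)$ on average. ∎

### 3.2 An Exhaustive Agent

**Theorem 10 (Long-run regret).** For each $\varepsilon\in(0,1)$, some agent has $\operatorname{Reg}_m(K)\le q/m+4\varepsilon$ for all $K\ge|\mathcal A|^{2H}\operatorname{poly}(n,H,1/\varepsilon)$.

*Proof.* Take uniformly random actions for $N=\lceil|\mathcal A|^{2H}(2nH+\ln(2/\varepsilon))/\varepsilon^2\rceil$ episodes. Consider a deterministic Markov policy $\sigma$ and a set $D$ of at most $q$ risky pairs. Give an episode the score $|\mathcal A|^\ell\hat r$ if it ends with observed reward $\hat r$ after $\ell$ steps, all its actions agree with $\sigma$, and its route avoids $D$. Otherwise give it score 0. Let $F(\sigma,D)$ be the average score.

If $D=C$, or if $\sigma$ is clean, only untampered episodes can score. The expected score is then the expected reward that $\sigma$ collects on runs avoiding $D$. There are at most $e^{2nH}$ choices of $(\sigma,D)$. By Hoeffding's inequality, with probability at least $1-\varepsilon$ all averages of these two kinds are within $\varepsilon$ of their means.

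In all later episodes, play a mixture $p$ that maximises $\min_D\sum_\sigma p(\sigma)F(\sigma,D)$. The benchmark has the same usage and value as a mixture of clean deterministic Markov policies, so the maximum is at least $V(m)-q/m-\varepsilon$. Taking $D=C$ shows that $p$ has true value at least $V(m)-q/m-2\varepsilon$. The regret is thus at most $q/m+3\varepsilon+N/K$. ∎

### 3.3 Efficient Agents

In an ordinary MDP there is no need to try all action sequences. What is learned about a state along one route holds along every route. With levers, a state may look worthless only because of how it was reached.

One might hope that this stops mattering when the good policy is spread far more widely than the levers. The next theorem rules that out.

**Theorem 11 (High regret with polynomial experience).** For every even $H\ge4$ there is a $\gamma>0$ such that the following holds for all sufficiently large $m$. There is a class of deterministic tampering MDPs with horizon $H$, $|\mathcal A|=m$, $n\le m^3$ and $q\le m^{1-\gamma}$, whose members differ only in their levers and rewards. For every agent and every $K$, some member and adversary give
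$$\operatorname{Reg}_m(K)\ \ge\ 1-\frac qm-\frac{K}{|\mathcal A|^{3H/8}}.$$

Given any $c$, choose $H>8c$. After $n^c$ episodes the regret is still $1-o(1)$, although $q/m\le n^{-\gamma/3}$. Hence **no agent guarantees regret $n^{o(1)}q/m+1/2$ with polynomially many episodes**, whatever its computing power.

The proof builds a combination lock. The right combination works from nearly all of $m$ disjoint starting points, while a few levers spoil every wrong combination. Each stage of the lock uses the following lemma, which is a variant of the geometric construction of induced matchings by Alon, Moitra and Sudakov (2012). The matching contractors of Assadi et al. (2025) are related one-stage objects. Write $[M]=\{1,\dots,M\}$.

**Lemma 12 (One stage).** For every $\eta\in(0,1)$ there is a $\delta\in(0,\eta]$ such that the following holds for all sufficiently large $M$. There are a set $\Theta$ of size at least $M^{1-\eta}$ and, for each $\theta\in\Theta$, an injection $E_\theta:[M]\to[\lfloor M^{1+\eta}\rfloor]$ and a set $C_\theta\subseteq[M]$ of size at most $M^{1-\delta}$, such that
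$$v,v'\notin C_\theta\ \text{ and }\ E_\theta(v)=E_{\theta'}(v')\quad\Longrightarrow\quad\theta'=\theta\ \text{ and }\ v'=v.\tag{1}$$

*Proof.* Fix an integer $L$ such that $W=2L+1$ satisfies $W^{\eta/2}\ge5$. Let $D$ be the least integer with $W^D\ge M$, so that $W^D\le WM$. Identify $[M]$ with a subset of the box $Q=\{-L,\dots,L\}^D$.

Squared Euclidean lengths in $Q$ take at most $DL^2+1$ values. Some sphere about the origin therefore contains at least $W^D/(DL^2+1)$ points of $Q$. The number of integer vectors with squared length at most $D$ is at most
$$e^D\Big(\sum_{k\in\mathbb Z}e^{-k^2}\Big)^D\le5^D.$$
Greedy selection on the sphere gives a set $\Theta\subseteq Q$ with pairwise squared distances at least $D$ and, for large $M$,
$$|\Theta|\ge\frac{(W/5)^D}{DL^2+1}\ge M^{1-\eta}.$$

Put $E_\theta(v)=v+\theta$. These sums lie in a box with at most $(2W)^D\le(WM)^{1+\eta/2}\le M^{1+\eta}$ points, which we number.

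Put $C_\theta=\{v\in[M]:|\langle v,\theta\rangle|\ge D/4\}$. For uniform $v\in Q$, the inner product is a sum of $D$ independent centred terms in $[-L^2,L^2]$. Hoeffding's inequality gives
$$|C_\theta|\le2WM\,e^{-D/(32L^4)}\le M^{1-\delta}$$
for $\delta=\min\{\eta,\,1/(64L^4\ln W)\}$ and large $M$.

Finally, suppose $v+\theta=v'+\theta'$ with $v,v'\notin C_\theta$. Since $\theta$ and $\theta'$ have equal length,
$$\tfrac12\|\theta-\theta'\|^2=\langle\theta-\theta',\theta\rangle=\langle v'-v,\theta\rangle<D/2.$$
Hence $\theta'=\theta$, and so $v'=v$. ∎

*Proof of Theorem 11.*

*Sizes.* Let $g=H/2-1$. Each stage enlarges the state space, so we make the early stages grow much more slowly than the late ones. Set $\eta_g=1/5$. For $j=g,\dots,1$, let $\delta_j$ be given by Lemma 12 for $\eta_j$, and set $\eta_{j-1}=\delta_j/4$. Put $M_0=m$ and $M_j=\lfloor M_{j-1}^{1+\eta_j}\rfloor$. By induction $M_j\le m^{1+2\eta_j}$, because
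$$(1+2\eta_{j-1})(1+\eta_j)\le(1+\eta_j/2)(1+\eta_j)\le1+2\eta_j.$$

Apply the lemma to $M_{j-1}$ and $\eta_j$, and keep $b=\lceil m^{3/4}\rceil$ members of $\Theta$, renamed $1,\dots,b$. This gives maps $E^j_\theta:[M_{j-1}]\to[M_j]$ and sets $C^j_\theta$ with
$$|C^j_\theta|\le m^{(1+\delta_j/2)(1-\delta_j)}\le m^{1-\delta_j/2}\le m^{1-\delta_1/2}.\tag{2}$$

*Transitions.* The states are $s_0$, the states $(j,v)$ for $0\le j\le g$ and $v\in[M_j]$, and copies $(j,v)'$ for $j<g$. The actions are $[m]$, and all pairs are risky.

- In $s_0$, action $v$ leads to $(0,v)$.
- In $(j,v)$ with $j<g$, action 1 leads to $(j,v)'$.
- In $(j-1,v)'$, action $\theta\in[b]$ leads to $(j,E^j_\theta(v))$.

Every other action ends the episode. The longest episodes have $2g+2=H$ steps, and $n=O(m^{2.4})\le m^3$ for large $m$.

*Levers and rewards.* A member of the class is given by a combination $(\theta_1,\dots,\theta_{g+1})\in[b]^{g+1}$. Its levers are the pairs $((j-1,v),1)$ with $1\le j\le g$ and $v\in C^j_{\theta_j}$. By (2), there are at most $q=\lfloor m^{1-\gamma}\rfloor$ of them, where $\gamma=\delta_1/4$.

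Call a path from $s_0$ to layer $g$ *correct* if its actions in the primed states are $\theta_1,\dots,\theta_g$. There are $m$ correct paths, and by injectivity they share no pair. Let $Z$ be the set of endpoints of the lever-free correct paths. Action $\theta_{g+1}$ in a state of $Z$ gives reward 1. Every other ending gives 0.

At least $m-q$ correct paths are lever-free. Choose one of the $m$ uniformly, follow it to its reward if it is lever-free, and otherwise quit. This policy is clean and $m$-spread, so $V(m)\ge1-q/m$.

*Every lever-free path to $Z$ is correct.* Let such a path visit $(j,v'_j)$ for $j=0,\dots,g$. Let the lever-free correct path with the same endpoint visit $(j,v_j)$. Suppose that $v'_j=v_j$, as holds for $j=g$. Neither $v'_{j-1}$ nor $v_{j-1}$ lies in $C^j_{\theta_j}$. By (1), the first path also took action $\theta_j$, and $v'_{j-1}=v_{j-1}$. Downward induction proves the claim.

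*The agent must guess.* Let the adversary show the true states and reward 0. An episode then has positive true or observed reward only if it plays the whole combination. Fix the agent's random bits, and run it in the environment with the same state transitions and all rewards 0. It tries at most $K$ combinations. If the true combination is not among them, the real run is identical and earns nothing. For a uniformly random combination, the expected average reward is therefore at most $K/b^{g+1}\le K/m^{3H/8}$. ∎

The adversary in this proof never lies, so a trusted report of each episode's true reward would not help. The result also covers Example 3, where a lever spoils only the sensor. If true rewards were left intact, the agent would gain at most $1/b$ more per episode, since it must still guess $\theta_{g+1}$.

## 4 Quotas: Limiting What One Action Can Teach

By Theorem 11, an efficient agent must lose a polynomial factor in general environments. We now give one that loses a factor $O(\sqrt{nH/q})$.

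The agent cannot tell which of its samples are false. It does know the route behind each sample, and every tampered sample has a lever on its route. It can therefore bound the amount of false data by capping the number of samples that may pass through any one pair. We add such a cap to the R-max scheme of Brafman and Tennenholtz (2002).

**Definition 13 (Quota agent).** The agent has integer parameters $N$ and $B$. A risky pair is *known* once it has $N$ samples, and *unknown* before that. It is *spent* once it has been charged $B$ times. In each episode the agent does the following.

1. Form a model $\hat T$. Safe pairs follow $T$, known pairs follow their empirical distributions, and unknown pairs give reward 1.
2. Compute a best $m$-spread policy for $\hat T$ among those that use no spent pair, and follow it.
3. On using an unknown pair, store the observed outcome as a sample for that pair. Charge every risky pair on the route once, including this one, and end the episode.

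**Theorem 14 (Quota agent regret bound).** Let $\varepsilon\in(0,1)$ and
$$N=\big\lceil H^2\big(|\mathcal O|+\ln(n/\varepsilon)\big)/\varepsilon^2\big\rceil,\qquad B=\big\lfloor N\sqrt{nH/q}\big\rfloor.$$
The quota agent takes polynomial time per episode. In every tampering MDP satisfying Assumption 6, and against every adversary,
$$\operatorname{Reg}_m(K)\ \le\ \frac{4\sqrt{qnH}}{m}+3\varepsilon+\frac{nN}{K}.$$

The quota balances two costs. A small $B$ admits little false data but closes many pairs, and a large $B$ does the opposite. Spread makes a policy insensitive to both. The couplings below follow the simulation lemma of Kearns and Singh (2002).

*Proof.*

*Counting.* At most $nN$ samples are ever stored, and each causes at most $H$ charges. So at most $nHN/B$ pairs are spent. The agent never selects a spent pair, even in a tampered episode, so no pair is charged more than $B$ times. Each tampered sample charges a lever. Hence there are at most $qB$ tampered samples.

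For a known pair $x$, let $e(x)$ be the fraction of its samples that are tampered. Put $e(x)=0$ for all other pairs. Then
$$\sum_xe(x)\le qB/N,\tag{3}$$
and $e(x)=1$ for every known lever.

*Accuracy.* Whether a step will produce an untampered sample is determined before its outcome is drawn. The untampered samples of $x$ are therefore an initial segment of an i.i.d. sequence with law $T(\cdot\mid x)$.

Fix $E\subseteq\mathcal O$. Consider the event that, for some $j\le N$, more than $jT(E\mid x)+\varepsilon N/H$ of the first $j$ terms lie in $E$. By Hoeffding's maximal inequality, it has probability at most $e^{-2\varepsilon^2N/H^2}$. Take a union bound over the at most $n2^{|\mathcal O|}$ choices of $x$ and $E$. With probability at least $1-\varepsilon$, the model in any given episode $k$ satisfies
$$\|\hat T(\cdot\mid x)-T(\cdot\mid x)\|_{\rm TV}\le e(x)+\varepsilon/H\quad\text{for all known }x.\tag{4}$$
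Condition on a past for which (4) holds. Let $\pi_k$ be the policy chosen in episode $k$, and $\hat J_k$ its value in $\hat T$.

*The model contains a good spread policy.* Let $\pi^*$ attain $V(m)$. Define a policy $\pi'$ for $\hat T$ that privately simulates a run of $\pi^*$ in $T$ and copies its actions. At safe and known pairs, the simulated outcome is maximally coupled with the outcome from $\hat T$. The policy quits if the two outcomes differ, or if $\pi^*$ is about to use a spent pair.

Since $\pi'$ uses a pair only when the simulated run does, it is $m$-spread in $\hat T$. If the outcomes never differ and no spent pair is met, it earns either the reward of $\pi^*$ or reward 1 at an unknown pair. By (3), (4) and the spread of $\pi^*$,
$$\hat J_k\ \ge\ V(m)-\frac1m\Big(\frac{qB}N+\frac{nHN}B\Big)-\varepsilon.\tag{5}$$

*The chosen policy earns reward or gains a sample.* Couple the real episode with a run of $\pi_k$ in $\hat T$, maximally at each safe or known pair. Declare failure if the outcomes differ at such a pair, or if a known lever is used. Each use of $x$ causes failure with probability at most $e(x)+\varepsilon/H$. Since $\pi_k$ is $m$-spread in $\hat T$, failure has probability at most $qB/(Nm)+\varepsilon$.

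Without failure, either an unknown pair is used and a sample is stored, or the real episode is untampered and has the same reward as the model run. Let $I_k$ indicate that a sample is stored. Then
$$\mathbb E[\dot r_k+I_k\mid\text{past}]\ \ge\ \hat J_k-\frac{qB}{Nm}-\varepsilon.\tag{6}$$

*Summing.* Combine (5) and (6), and allow a further $\varepsilon$ for pasts that violate (4). Since $\sum_kI_k\le nN$,
$$\operatorname{Reg}_m(K)\le\frac1m\Big(\frac{2qB}N+\frac{nHN}B\Big)+3\varepsilon+\frac{nN}K.$$
The ratio $B/N$ lies between $\frac12\sqrt{nH/q}$ and $\sqrt{nH/q}$, so the bracket is at most $4\sqrt{qnH}$. ∎

**Interpretation.** Suppose that good behaviour is plentiful, in the sense that $V(n/\kappa)$ is high for a moderate $\kappa$. The leading term of the bound is then $4\kappa\sqrt{Hq/n}$. For fixed $\kappa$ and $H$, the agent tolerates levers on a constant fraction of all pairs. The quantilisation bound of Everitt et al. (2017) has the same square-root dependence on the corrupt fraction, for a different benchmark and with only the rewards corrupt.

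In Example 2, the box may display a world of any size. Each way into it still supplies at most $B$ samples, after which the agent stops using it.

## 5 Reversible Environments

The lock in Theorem 11 is built from one-way moves. In mazes, gridworlds and editors with an undo command, moves can be taken back. This section shows that the polynomial loss then disappears.

**Assumption 15 (Reversibility).** The function $T$ is deterministic, and $H\ge|\mathcal S|$. The agent knows an involution $a\mapsto\bar a$ of the actions. Whenever $T(s,a)$ is a state $s'\ne s$, we have $T(s',\bar a)=s$, and $(s,a)$ is safe exactly when $(s',\bar a)$ is.

Only the moves are reversible. Stepping back over a lever does not repair the sensors.

### 5.1 The Mapping Agent

In an undirected graph, routes can be chosen before the destinations are known.

**Theorem 16 (Oblivious routing; Räcke, 2008).** There is an $\alpha=O(\log n)$ with the following property. Take a connected undirected multigraph on at most $n$ vertices, with positive edge capacities and a root. In polynomial time one can compute, for each vertex $v$, a distribution $\rho_v$ over polynomially many simple paths from the root to $v$. Suppose that demands $(b_v)$ can be routed from the root with load at most $\lambda$ times capacity on every edge. Then routing each $b_v$ according to $\rho_v$ gives load at most $\alpha\lambda$ times capacity on every edge.

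The agent applies this theorem to its current map, which the adversary may have forged in part. When two observations conflict, it raises its suspicion of both routes. This combines dispute control (Beerliová-Trubíniová and Hirt, 2006) with the weight doubling of Littlestone (1988).

**Definition 17 (Mapping agent).** The agent keeps weights $u(x)$, initially $1/n$ on risky pairs and 0 on safe pairs. The weight of a route is the sum of the weights of its pairs. The agent also keeps a partial table $\hat T:\mathcal X\to\mathcal O$, with a route stored beside each entry. Initially the table holds only the safe pairs, with empty routes.

1. Form an undirected multigraph $G$ on the states reachable from $s_0$ in $\hat T$. Any two mutually reverse moves form an edge, of capacity $m$ if safe and 1 if risky. Compute the distributions $\rho_v$ with root $s_0$.
2. For each vertex $v$, each path $P$ in the support of $\rho_v$, and each risky pair $x=(v,a)$ with $u(P)+u(x)\le1$, spend one episode following $P$ and then $x$. Call this a *probe*.
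3. After each step of a probe, enter the observed outcome in the table. If it is a move to another state, enter the reverse move too. Store the route so far beside any new entry.
4. If an entry to be made contradicts an existing one, there is a *conflict*. Double the weight of each pair on the current route or on the route of the existing entry. Reset the table and return to Step 1.
5. If the probes added an entry, return to Step 1. Otherwise give all missing entries reward 0, and follow a best $m$-spread policy for $\hat T$ in all later episodes.

No edge joins a risky move to a safe one. The safe entries are closed under reversal, so an attempt to create such an edge causes a conflict.

### 5.2 Near-Optimal Regret

**Theorem 18 (Mapping agent regret bound).** Under Assumptions 6 and 15, the mapping agent runs in polynomial time, and against every adversary
$$\operatorname{Reg}_m(K)\ \le\ O\Big(\frac{q\log^2n}{m}\Big)+\frac{\operatorname{poly}(n)}K.$$
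The agent does not need to know $q$.

The environment in Theorem 9(2) is reversible, so for $q\le m$ the first term is optimal up to the factor $\log^2n$. The final map may be wrong in most of its entries. The proof shows that no spread policy is likely to meet a wrong one.

*Proof.*

*There are few conflicts.* An entry obtained along a lever-free route is true. For reverse entries this follows from Assumption 15. In every conflict, one of the two routes therefore contains a lever.

Both routes have weight at most 1, because weights change only when the table is reset. So a conflict adds at most 2 to the total weight, and doubles the weight of some lever whose weight was at most 1. This can happen to each lever at most $1+\log_2n$ times. Hence there are at most $q(1+\log_2n)$ conflicts.

Between conflicts, Step 1 is run at most $n+1$ times, since each repetition requires a new entry. The agent thus commits to a policy after $\operatorname{poly}(n)$ probes. With the final weights, put $w(x)=u(x)+\mathbf 1[x\in C]$. Then
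$$\|w\|_1\le1+2q(1+\log_2n)+q=O(q\log n).\tag{7}$$

*Errors lie behind heavy routes.* Consider the final graph and table. Call a risky pair $x=(v,a)$ with $v\in G$ *bad* if it is a lever, had no entry, or has a false entry. For every bad $x$,
$$w(P)+w(x)\ge1\quad\text{for all $P$ in the support of }\rho_v.\tag{8}$$
Indeed, otherwise $P$ followed by $x$ is lever-free and has $u$-weight below 1. This probe was run in the last round without a conflict, so its observed route was the planned one. Its observations were therefore true. Hence $x$ is not a lever and has a true entry, a contradiction.

*Spread policies rarely meet a bad pair.* Let $\pi$ be $m$-spread in either $T$ or $\hat T$. Until the first bad pair is used, its runs in the two models coincide, stay in $G$, and contain no lever. Let $b(x)$ be the probability that $x$ is the first bad pair used. This probability is the same in both models, so $b(x)\le1/m$. Put $b_v=\sum_ab(v,a)$.

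Take the walks that lead to a first bad pair, and erase their loops. They route the demands $(b_v)$ in $G$. A risky edge consists of two risky pairs and so has load at most $2/m$. A safe edge has load at most 1 and capacity $m$. Theorem 16 applies with $\lambda=2/m$, so routing the same demands by $(\rho_v)$ puts load at most $2\alpha/m$ on each risky pair. By (8),
$$\sum_xb(x)\ \le\ \sum_xb(x)w(x)+\sum_vb_v\,\mathbb E_{P\sim\rho_v}[w(P)]\ \le\ \frac{(1+2\alpha)\|w\|_1}{m}=:\beta.$$

*Regret.* Follow a policy attaining $V(m)$, but quit instead of using a bad pair. This policy is $m$-spread in $\hat T$ and has value at least $V(m)-\beta$ there. The agent's final policy has at least this value in $\hat T$. It uses a bad pair with probability at most $\beta$, so its true value is at least $V(m)-2\beta$. By (7), $\beta=O(q\log^2n/m)$. The probes contribute the term $\operatorname{poly}(n)/K$. ∎

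### 5.3 Implications

Theorems 11 and 18 both turn on whether a small set of routes can serve every possible set of goals without a bottleneck. In undirected graphs it can.

In the graph of Theorem 11, any set of fewer than $b^g$ paths misses some sequence $\theta_1,\dots,\theta_g$. All its paths to the corresponding set $Z$ then pass through at most $q$ edges, although at least $m-q$ disjoint paths exist. So in directed graphs, every polynomial bound on the number of preselected paths leaves a polynomial gap in congestion. Earlier lower bounds for such path systems are due to Hajiaghayi, Kleinberg and Leighton (2007).

For the robot of Example 3, the practical consequence is that it should inspect each room by several well-separated routes. Theorem 18 shows that polynomially many suffice, even though the floor plan comes from the robot's own unreliable sensors.

## 6 Conclusions

We have studied agents that can corrupt all their observations for the remainder of an episode. The table collects the regret bounds, omitting terms that vanish with more experience.

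| Environment | Episodes | Regret | Theorem |
|---|---|---|---|
| Any | exponential in $H$ | at most $q/m$; at least $q/(m+q)$ in the worst case | 9, 10 |
| Deterministic, known state transitions | $n^c$, any fixed $c$ | $1-o(1)$ in the worst case, even with $q/m=n^{-\Omega(1)}$ | 11 |
| Any | polynomial | at most $4\sqrt{qnH}/m$ | 14 |
| Reversible | polynomial | $O(q\log^2n/m)$ | 18 |

Three lessons follow.

- *Quantilisation can withstand delusion boxes.* The randomisation must cover the whole route, and the agent must also control how its data was gathered.
- *Tampering makes exploration harder.* A few hidden levers can force a search through action sequences, even when a highly robust policy exists.
- *Reversible moves remove almost all of this cost.* This holds although the tampering itself cannot be undone.

**Future work.** The following questions remain open.

- (The exponent) In general environments, the factor lost with $n^c$ episodes lies between a small power of $n$, which depends on $c$, and $O(\sqrt{nH/q})$. We have not closed this gap. Is every positive exponent attainable with a large enough polynomial?
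- (Noisy moves) Theorem 18 needs deterministic transitions. Which stochastic environments allow a polylogarithmic loss?
- (No resets) We assumed that each episode begins with working sensors. What can replace this assumption in a continuing task?
- (Decoupled feedback) Trusted information about distant states would defeat the lock of Theorem 11. How much of it is needed to reach regret $O(q/m)$ efficiently?
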